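# Minimax Rates for Testing the Equality of Several Covariance Functions under Student-$t$ Coefficients with Infinite Fourth Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhou and Zhang (2016) established root-$n$ consistency of a supremum-norm test for equal covariance functions of Gaussian curves. They also applied the test to curves expanded in independent $t_4$ coefficients. We determine how well any test can perform for such curves when the variances are bounded, the loading functions are Hölder continuous but need not be orthogonal, and the number of terms is unrestricted. For $t_4$ coefficients the minimax separation in supremum norm is of order $n^{-1/2}(\log n)^{1/4}$, whereas their test needs at least $n^{-1/2}(\log n)^{1/2}$. For $t_\nu$ coefficients with known $\nu\in(2,4)$, the optimal rate depends on the arithmetic of $\nu$. It is $n^{-1/2}(\log n)^{(2-p/q)(q-1/2)}$ if $\nu/2=p/q$ in lowest terms, and $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$ if $\nu$ is irrational and not a Liouville number. The latter rate is also minimax when $\nu$ is only known to lie in a compact subinterval of $(2,4)$. For no $\nu\in(2,4]$ is a test root-$n$ consistent uniformly over this model.

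Short Title: Testing covariance functions without fourth moments

## 1 Introduction

Groups of curves are often compared through their covariance functions, either for their own sake or before a comparison of means. Tests for this purpose include those of Panaretos et al. (2010), Fremdt et al. (2013) and Paparoditis and Sapatinas (2016). Guo, Zhou and Zhang (2016), henceforth GZZ, used the supremum $T_{\max}$ of the pointwise between-group sum of squares of the sample covariance functions, with a pooled bootstrap critical value. Their Theorem 4 gives root-$n$ consistency for Gaussian data. Dette and Kokot (2020) developed a supremum-norm approach for functional time series.

GZZ also recommend their test for non-Gaussian data. Their evidence is a simulation in which each curve is a linear combination of loading functions with independent $t_4/\sqrt2$ coefficients. Such coefficients have no fourth moment. This raises two questions. Can root-$n$ consistency be extended to this model, by any test? If not, how much can be gained over $T_{\max}$?

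Robust covariance estimation does not settle these questions. Its root-$n$ guarantees require four moments (Mendelson and Zhivotovskiy 2018; Abdalla and Zhivotovskiy 2022; Oliveira and Rico 2022). Under a bound on the moment of order $m\in(2,4)$ alone, the best possible error for a variance is $n^{2/m-1}$ (Devroye et al. 2016; see also Avella-Medina et al. 2018). We show that in the model with independent $t_\nu$ coefficients this polynomial loss disappears, but a smaller loss is unavoidable. We find its exact order for every rational $\nu\in(2,4]$.

Several ingredients have precedents. Peng (2001) used the form of a tail to estimate a heavy-tailed mean, and Jacod and Todorov (2014) removed bias by combining characteristic functions at several frequencies. The rational products used below come from Müntz approximation (Borwein and Erdélyi 1995). Pairing an approximation problem with a moment-matching lower bound follows Lepski et al. (1999) and Cai and Low (2011). Johnstone and Raimondo (2004) found Diophantine effects on minimax rates in boxcar deconvolution. We know of no earlier minimax rate for the present model.

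Section 2 states the results and constructs the test. Section 3 relates them to the simulation design of GZZ. All proofs are in the Appendix.

## 2 Main Results

We observe
$$
y_{ij}(t)=\eta_i(t)+\sum_{r\ge1}a_{ir}(t)z_{ijr},\qquad t\in[0,1],\quad j=1,\dots,n_i,\quad i=1,\dots,k. \tag{2.1}
$$
The mean functions $\eta_i$ and the loadings $a_i(t)=(a_{ir}(t))_{r\geq1}\in\ell^2$ are unknown, and $n=\sum_i n_i$. The covariance functions are $\gamma_i(s,t)=\langle a_i(s),a_i(t)\rangle$.

### Assumption A

1. The $z_{ijr}$ are i.i.d. copies of $\sqrt{1-2/\nu}\,t_\nu$, where $2<\nu\le4$.
2. The number $k\ge2$ is fixed, and $n_i/n\to\pi_i\in(0,1)$.
3. For given $L>0$ and $\beta\in(0,1]$, we have $\|a_i(t)\|\le1$ and $\|a_i(s)-a_i(t)\|\le L|s-t|^\beta$.

Put $\Delta=\max_{i,i'}\sup_{s,t}|\gamma_i(s,t)-\gamma_{i'}(s,t)|$ and fix $\alpha\in(0,1)$. The minimax separation $\delta_n^*$ is the infimum of those $\delta>0$ for which some test satisfies
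$$
\sup_{\Delta=0}P(\text{reject})+\sup_{\Delta\ge\delta}P(\text{accept})\le\alpha .
$$
The suprema are over (2.1) under Assumption A. The test may depend on $\nu$ unless stated otherwise.

We first record what the statistic of GZZ cannot detect. It is
$$
T_{\max}=\sup_{s,t}\sum_i(n_i-1)[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2,
$$
where $\hat\gamma_i$ and $\hat\gamma$ are the individual and pooled sample covariance functions. Let $s_n=\sqrt{(\log n)/n}$ for $\nu=4$, and $s_n=n^{2/\nu-1}$ for $\nu<4$.

**Theorem 1.** *Under Assumptions A1 and A2, let $y_{ij}(t)=\sigma_i z_{ij1}$, where $\sigma_1^2=1-\delta_n$, the other $\sigma_i$ equal $1$, and $0\le\delta_n=o(s_n)$. For any nonrandom critical values, the rejection probability of $T_{\max}$ differs by $o(1)$ from its value at $\delta_n=0$. If $\nu=4$, the power of the nonparametric bootstrap test of GZZ tends to its nominal level.*

Write $\mu=\nu/2$ and $\theta=2-\mu$. We distinguish three cases:

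* Case I: $\nu=4$.
* Case II: $\nu<4$ and $\mu=p/q$ in lowest terms.
* Case III: $\nu$ is irrational.

**Theorem 2.** *Under Assumption A, as $n\to\infty$,*
$$
\sqrt n\,\delta_n^*\asymp(\log n)^{1/4}\ \text{ in Case I},\qquad
\sqrt n\,\delta_n^*\asymp(\log n)^{\theta(q-1/2)}\ \text{ in Case II}.
$$
*In Case III, $\sqrt n\,\delta_n^*\to\infty$ and $\sqrt n\,\delta_n^*\le e^{C\sqrt{\log n}}$. If in addition $\nu$ is not a Liouville number, then $\sqrt n\,\delta_n^*\ge e^{c\sqrt{\log n}}$ for some $c>0$.*

The last statement covers almost every $\nu$ and every algebraic irrational in $(2,4)$. Some examples follow.

| $\nu$ | $s_n$ | order of $\delta_n^*$ |
|---|---|---|
| $4$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/4}$ |
| $7/2$ | $n^{-3/7}$ | $n^{-1/2}(\log n)^{7/8}$ |
| $3$ | $n^{-1/3}$ | $n^{-1/2}(\log n)^{3/4}$ |
| $\sqrt{10}$ | $n^{2/\sqrt{10}-1}$ | $n^{-1/2}e^{\Theta(\sqrt{\log n})}$ |

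The arithmetic enters through the set of exponents
$$
\Lambda=\{j+l\mu-1:\ j,l=0,1,2,\dots\}\cap(0,\infty).
$$
Give $\lambda\in\Lambda$ the multiplicity $d_\lambda=1$ if $\mu<2$, and $d_\lambda=\lfloor(\lambda+3)/2\rfloor$ if $\mu=2$. Let $\Lambda_M$ be the multiset of exponents not exceeding $M$.

Fix a smooth $\rho\ge0$ supported in $[1/2,1]$ with $\int\omega\rho(\omega)d\omega=2$, and put
$$
\psi_\tau(v)=e^\tau\int\{1-\cos(v\sqrt{\omega e^{-\tau}})\}\rho(\omega)\,d\omega .
$$
This is a smooth version of $v^2$ truncated at level $e^\tau$. For $v=\langle a,z\rangle$, the bias of $\psi_\tau(v)$ as an estimate of $\|a\|^2$ is a series in the functions $\tau^le^{-\lambda\tau}$ with $l<d_\lambda$. The cost of cancelling these terms is governed by $\sum1/\lambda$. When $\mu$ is rational and less than $2$, many exponents coincide and the cost is small.

To carry out the cancellation, take a finite multiset $\Lambda_0\subset(0,\infty)$, a number $\vartheta\in[0,1]$ with $\min\Lambda_0+\vartheta\ge1$, and a real $\tau_0$. Define $\Pi$, $K$ and $g_0$ by
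$$
\Pi(s)=\prod_{\lambda\in\Lambda_0}\frac{1-s/\lambda}{1+s/(\lambda+\vartheta)},\qquad
\int_0^\infty K(u)e^{-su}du=\frac{1-\Pi(s)}s,
$$
$$
g_0(v)=\psi_{\tau_0}(v)+\int_0^\infty K(u)\,\partial_\tau\psi_{\tau_0+u}(v)\,du. \tag{2.2}
$$
Let $g$ be $g_0$ clipped to $[-n^{1/4},n^{1/4}]$. For known $\nu$ we take $\Lambda_0=\Lambda_M$ and $\vartheta=\theta$. In Cases I and III, $\tau_0=M=\lceil2\sqrt{\log n}\rceil$. In Case II, $M=\lceil\log n\rceil$ and $\tau_0=1-\log(c_1M)$ for a small constant $c_1$.

With $x_{ij}=(y_{i,2j-1}-y_{i,2j})/\sqrt2$, set
$$
\tilde\gamma_i(s,t)=\frac1{\lfloor n_i/2\rfloor}\sum_{j\le n_i/2}\left[g\Big(\frac{x_{ij}(s)+x_{ij}(t)}2\Big)-g\Big(\frac{x_{ij}(s)-x_{ij}(t)}2\Big)\right]. \tag{2.3}
$$
Let $\mathcal G$ be the coarsest dyadic grid of mesh at most $n^{-1/\beta}$. The upper bounds in Theorem 2 are attained by replacing $\hat\gamma_i$ with $\tilde\gamma_i$ in $T_{\max}$, maximizing over $\mathcal G^2$, and rejecting above a suitable nonrandom threshold.

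The lower bounds need neither infinite expansions nor linearly dependent loadings.

**Theorem 3.** *The lower bounds of Theorem 2 hold in each of the following submodels:*

*(a) the expansions have $O(\log n)$ terms and the loadings are constant in $t$;*

*(b) the expansions have $n+O(\log n)$ terms and, within each group, the loadings are smooth and linearly independent.*

Finally, $\nu$ need not be known.

**Theorem 4.** *Let $2<\nu_1<\nu_2<4$. Suppose that the test may not depend on $\nu$ and that the suprema defining $\delta_n^*$ also range over $\nu\in[\nu_1,\nu_2]$. Under Assumption A, for some $c,C>0$ and all large $n$,*
$$
e^{c\sqrt{\log n}}\le\sqrt n\,\delta_n^*\le e^{C\sqrt{\log n}}.
$$

## 3 Relation to the Simulation Studies of GZZ

Model (2.1) with $\nu=4$ is the non-Gaussian form of model (3.1) of GZZ, with the loadings and their number left free. Up to scaling, it contains the designs behind their Table 2. Theorems 1 and 2 show that the separation needed by their test can be reduced by a factor of at least $(\log n)^{1/4}$ in this model, and that no test is uniformly root-$n$ consistent.

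These conclusions have limits. The simulation fixes the number of terms at 21, while our lower bounds let it grow. The lower bounds also do not cover fully observed curves whose loadings are required to be orthogonal. We have not determined the constant in $\exp\{\Theta(\sqrt{\log n})\}$ or the exact rate at Liouville numbers. Our thresholds involve unspecified constants, and we make no claim about small samples.

# Appendix

Constants $c,C>0$ may change from line to line and never depend on $n$ or $M$. Both $n$ and $M$ are taken large. We write $\mathsf D=x\,d/dx$ and $H(\Lambda_0)=\sum_{\lambda\in\Lambda_0}1/\lambda$.

Put $\Omega=M$ in Case II and $\Omega=M^2$ otherwise. A unit interval in $[0,2M+1]$ contains at most $C\Omega/M$ exponents, counted with multiplicity. Also $H(\Lambda_M)\asymp M$ in Cases I and III, while $H(\Lambda_M)=q\log M+O(1)$ in Case II.

## A.1 Expansions of the characteristic function

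Let $\Phi(x)=E\cos(\sqrt x\,z)$ and $c_*=(\mu-1)/2$. The standard formula for the Student characteristic function gives
$$
\Phi(x)=\frac{2}{\Gamma(\mu)}(c_*x)^{\mu/2}K_\mu(2\sqrt{c_*x})=A(x)+\ell(x)B(x).
$$
Here $A$ and $B$ are entire of order $1/2$, with $A(0)=1$ and $A'(0)=-1/2$. If $\mu=2$, then $\ell(x)=x^2\log x$ and $B(0)=-1/8$. If $\mu<2$, then $\ell(x)=x^\mu$ and
$$
A(x)=\sum_{j\ge0}\frac{(c_*x)^j}{j!\,(1-\mu)_j},\qquad
B(x)=c_*^\mu\frac{\Gamma(-\mu)}{\Gamma(\mu)}\sum_{j\ge0}\frac{(c_*x)^j}{j!\,(1+\mu)_j}. \tag{A.1}
$$
For the Bessel expansions used here and below, see Olver et al. (2010, Chapter 10). If $b_r=a_r^2$, the characteristic function of $\langle a,z\rangle$ is $\Phi_b(u^2)$, where $\Phi_b(x)=\prod_r\Phi(b_rx)$.

**Lemma 1.** *Let $\|a\|\le1$. For all $x>0$ if $\mu<2$, and for $0<x\le1/2$ if $\mu=2$,*
$$
\Phi_b(x)=\sum_{j,l\ge0}f_{jl}\,x^j\ell(x)^l,\qquad f_{00}=1,\quad f_{10}=-\|a\|^2/2,\quad |f_{jl}|\le C.
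$$
*If $\mu<2$, then $|f_{jl}|\le e^{CR}R^{-j-l\mu}$ for every $R>0$. Moreover,*
$$
P(|\langle a,z\rangle|>y)\le C\min(y^{-2},y^{-\nu}). \tag{A.2}
$$
*The constants are uniform for $\mu$ in compact subsets of $(1,2)$.*

*Proof.* Write $\Phi(bx)=F_b(x,\ell(x))$. For $\mu<2$ we have $F_b(x,\xi)=A(bx)+b^\mu\xi B(bx)$. Hence $|F_b-1|\le e^{CbR}-1$ when $|x|\le R$ and $|\xi|\le R^\mu$. For $\mu=2$ we have $F_b(x,\xi)=A(bx)+b^2(x^2\log b+\xi)B(bx)$, so $|F_b-1|\le Cb$ on the unit bidisc. Multiply over $r$ and apply Cauchy's estimates.

For (A.2), use Chebyshev's inequality and the inequality of Hoffmann-Jørgensen (1974) for sums $S=\sum\xi_r$ of independent symmetric variables:
$$
P(|S|>3y)\le4P(|S|>y)^2+P(\sup_r|\xi_r|>y).
$$
The right side is at most $4y^{-4}+Cy^{-\nu}\sum_r|a_r|^\nu$. ∎

The lower bounds use $h=-2\Phi'/\Phi$, for which $h(0)=1$.

**Lemma 2.** *(a) For $x>0$, we have $\Phi(x)\le e^{-c\min(x,\sqrt x)}$, $|h(x)|\le C$, and $|\mathsf D^ih(x)|\le C\min(1,x^c)$ for $1\le i\le4$.*

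*(b) Near zero, $h(x)=1+\sum_{\lambda\in\Lambda}x^\lambda Q_\lambda(\log x)$. Each $Q_\lambda$ is a polynomial of degree less than $d_\lambda$ with coefficients bounded by $C^{\lambda+1}$. The partial sum $h_M$ over $\lambda\le2M$ satisfies*
$$
|\mathsf D^i(h-h_M)(x)|\le C^M(x^{3M/2}+x^{3M}),\qquad x>0,\quad 0\le i\le3. \tag{A.3}
$$

*(c) Call $\lambda$ regular if the coefficient of degree $d_\lambda-1$ in $Q_\lambda$ has modulus at least $e^{-C_0(\lambda+1)}$. For large $C_0$, all odd exponents are regular in Case I and all exponents are regular in Case III. In Case II, the irregular exponents have a finite sum of reciprocals.*

*Proof.* The function $\log(A(x)+\xi B(x))=\sum e_{jl}x^j\xi^l$ is analytic near the origin, so $|e_{jl}|\le C^{j+l}$. Substituting $\xi=\ell(x)$ and differentiating gives the expansion in (b). Part (a) follows from this expansion, from $0<\Phi<1$ on $(0,\infty)$, and from the asymptotic expansion of $K_\mu$ at infinity.

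For small $x$, the $\lambda$-term and its first three $\mathsf D$-derivatives are at most $C^\lambda x^{3\lambda/4}$, because $\deg Q_\lambda\le\lambda$. Summing over $\lambda>2M$ proves (A.3) there. For the remaining $x$, bound $h$ by (a) and $h_M$ term by term.

For (c), note that
$$
\log(A+\xi B)=\log A+\sum_{l\ge1}(-1)^{l+1}\xi^l(B/A)^l/l.
$$
In Case I, the coefficient of degree $l$ in $Q_{2l-1}$ therefore has modulus $4\cdot8^{-l}$.

If $\mu<2$, then (A.1) shows that $1-A$ and $B$ have nonnegative Taylor coefficients, with $B(0)>0$. Since $1-A=x/2+\cdots$, each $e_{jl}$ with $j+l\geq1$ has sign $(-1)^{l+1}$ and modulus at least $e^{-C(j+l)}$. This settles Case III. It also settles Case II for even $q$, because $j+l\mu=j'+l'\mu$ forces $q\mid l-l'$, so no cancellation occurs.

Let $q$ be odd, and consider the entire function $F(w)=A(w^q)+w^pB(w^q)$. We claim that it has a zero $w_*$ whose modulus is shared by no other zero. Parametrize $w\neq0$ by
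$$
c_*w^q=-y^2/4,\qquad -\pi/2<\arg y\le\pi/2,\qquad c_*^\mu w^p=\zeta(y/2)^{2\mu}.
$$
This is a bijection onto the pairs $(y,\zeta)$ with $\zeta^q=(-1)^p$, and exactly one such $\zeta$ is real. By (A.1), $F(w)=0$ is equivalent to $J_{-\mu}(y)=\zeta J_\mu(y)$, that is,
$$
(e^{i\pi\mu}-\zeta)H^{(1)}_\mu(y)+(e^{-i\pi\mu}-\zeta)H_\mu^{(2)}(y)=0.
$$
If one coefficient vanishes, there are no large solutions. Otherwise Hankel's expansions and Rouché's theorem show that the large solutions are, one for each large integer $m$,
$$
y=Y-\frac{4\mu^2-1}{8Y}+O(m^{-2}),\qquad Y=\pi m+c_\zeta .
$$
The constant $c_\zeta$ is real exactly when the two coefficients have equal modulus, that is, when $\zeta$ is real. We obtain $|y|^2=|Y|^2-(4\mu^2-1)/4+O(1/m)$.

Compare a large solution for the real $\zeta$ with any other large solution. If the real parts of their $Y$-values differ, their values of $|Y|^2$ differ by at least $cm$. If the real parts agree, these values differ by some $(\operatorname{Im}c_\zeta)^2>0$. This proves the claim.

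Write $\log F=\sum_me_mw^m$. Subtracting from $F'/F$ its poles in $|w|\le|w_*|$ gives
$$
-me_mw_*^m=m_*+\sum_{i=1}^{I}m_i\varrho_i^m+o(1),
$$
where $m_*,m_i$ are positive integers and $|\varrho_i|>1$. Let $T$ be the shift in $m$. For positive integers $h_1,\dots,h_I$, the operator
$$
\prod_{i=1}^I\frac{T^{h_i}-\varrho_i^{h_i}}{1-\varrho_i^{h_i}}
$$
fixes constants and annihilates each $\varrho_i^m$. The sum of the moduli of its coefficients is at most $\prod_i(|\varrho_i|+1)/(|\varrho_i|-1)$. For small $c$ and large $m_0$, the set $\mathcal E=\{m\ge m_0:|me_mw_*^m|\le c\}$ therefore contains no cube $\{m+\sum_{i\in S}h_i:S\subset\{1,\dots,I\}\}$.

We finish with the cube argument of Szemerédi (1969). A subset of $\{1,\dots,N\}$ of density $\epsilon\ge2/N$ meets one of its nonzero translates in a set of density at least $\epsilon^2/4$. Iterating $I$ times gives $|\mathcal E\cap[1,N]|=O(N^{1-2^{-I}})$, so $\sum_{m\in\mathcal E}1/m<\infty$. Since $Q_{m/q-1}=-2me_m/q$, part (c) follows. ∎

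## A.2 Upper bounds

Let $V_n$ be $\sqrt{\log n}$, $(\log n)^{\theta(2q-1)}$ or $e^{C\sqrt{\log n}}$ in Cases I, II or III, respectively.

**Lemma 3.** *For $\|a\|,\|a'\|\le1$,*
$$
|Eg(\langle a,z\rangle)-\|a\|^2|\le Cn^{-1/2},\qquad
E\{g(\langle a,z\rangle)-g(\langle a',z\rangle)\}^2\le CV_n\|a-a'\|.
$$

*Proof.* Write $H=H(\Lambda_0)$. Each factor of $\Pi$ equals $(1+\vartheta/\lambda)(\lambda-s)/(\lambda+\vartheta+s)$. Hence
$$
|\Pi(s)|\le e^{\vartheta H}\quad(\operatorname{Re}s\ge-\vartheta/2),\qquad
|\Pi(s)|\le e^{7H}\quad(\operatorname{Re}s\ge-3/4). \tag{A.4}
$$
By Plancherel's identity,
$$
\int_0^\infty K^2e^{3u/2}du\le Ce^{14H}. \tag{A.5}
$$
In Case II the first bound in (A.4) gives $\int K^2e^{\theta u}du\le Ce^{2\theta H}$. In Case I we have $|1-\Pi(s)|\le2\min(1,H|s|)$ on the imaginary axis, so $\int K^2du\le CH$.

*Increments.* Since $\rho$ is smooth, $|g_0(v)|+|vg_0'(v)|\le CG(|v|)$, where
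$$
G(y)=\min(y^2,e^{\tau_0})+\int_0^\infty|K(u)|\min(y^4e^{-\tau_0-u},e^{\tau_0+u})\,du.
$$
The function $G$ is nondecreasing and satisfies $yG'(y)\le4G(y)$. At $y^2=e^{\tau_0+\tau}$, the integral equals $y^2\int|K(u)|e^{-|\tau-u|}du$. Young's convolution inequality thus gives
$$
V:=\int_0^\infty G(y)^2\min(y^{-2},y^{-\nu})\frac{dy}y
\le Cv_0+Ce^{\theta\tau_0}\int_0^\infty K^2e^{\theta u}du .
$$
Here $v_0=1+\tau_0$ if $\theta=0$, and $v_0=e^{\theta\tau_0}$ otherwise. In the three cases this is at most $CM$, $CM^{2q\theta-\theta}$ and $e^{CM}$, so $V\le CV_n$. By (A.2) and integration by parts,
$$
EG(\sigma|\langle a,z\rangle|)^2\le C\sigma^2V\qquad(0<\sigma\le2,\ \|a\|\le1). \tag{A.6}
$$

Put $v=\langle a,z\rangle$, $v'=\langle a',z\rangle$, $\epsilon=\|a-a'\|>0$ and $m=\max(|v|,|v'|)$. Then
$$
|g_0(v)-g_0(v')|\le CG(m)\min(1,|v-v'|/m).
$$
If $|v-v'|\le\sqrt\epsilon\,m$, the square of the right side is at most $C\epsilon G(m)^2$. Otherwise it is at most $CG(\sqrt\epsilon\,|v-v'|/\epsilon)^2$. Both have expectation at most $C\epsilon V$ by (A.6). Clipping does not increase increments, so the second assertion follows.

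*Bias.* We have $E\psi_\tau(v)=e^\tau\int\{1-\Phi_b(\omega e^{-\tau})\}\rho(\omega)d\omega$. The linear operation in (2.2) fixes constants and sends $e^{-\lambda\tau}$ to $e^{-\lambda\tau_0}\Pi(\lambda)$. Define
$$
\Xi(\lambda)=\Pi(\lambda)e^{-\lambda\tau_0}\int\omega^{1+\lambda}\rho(\omega)d\omega .
$$
Termwise application to the absolutely convergent series of Lemma 1 gives
$$
\|a\|^2-Eg_0(v)=
\begin{cases}
\sum f_{jl}\,\Xi(j+l\mu-1),&\mu<2,\\
\sum f_{jl}\,\Xi^{(l)}(j+2l-1),&\mu=2,
\end{cases}\tag{A.7}
$$
where the sums run over $\lambda=j+l\mu-1>0$. All terms with $\lambda\le M$ vanish. We bound the rest as follows.

* In Case III their sum is at most $e^{CM-M^2}$, by (A.4).
* In Case I we have $l\le\lambda$. Cauchy's estimate on the circle of radius $\lambda/2$ gives $|\Xi^{(l)}(\lambda)|\le2^{\lambda+1}e^{-\lambda M/2}$, so their sum is at most $Ce^{-M^2/3}$.
* In Case II take $R=c_1M$ in Lemma 1, with $c_1$ so small that $e^{CR}\le e^{M/4}$. Each term is at most $M^Ce^{M/4-\lambda}$, so their sum is at most $Ce^{-M/2}$.

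Each bound is $O(n^{-1/2})$. Finally, (A.5) and the Cauchy–Schwarz inequality give $G(y)\le Ce^{7H+3\tau_0/4}y^{1/2}$. Hence $Eg_0(v)^4\le n^{o(1)}$, and clipping adds a bias of at most $n^{-3/4+o(1)}$. ∎

**Proof of the upper bounds in Theorem 2.** By symmetry of $z$, both arguments of $g$ in (2.3) have the form $\langle a,z\rangle$ with $\|a\|\le1$. Their variances differ by $\gamma_i(s,t)$. Lemma 3 thus bounds the bias of $\tilde\gamma_i$ by $Cn^{-1/2}$.

Chain along the dyadic grids. At level $j$ there are at most $C4^j$ links. Each is an average of independent terms bounded by $4n^{1/4}$, with variance at most $CV_n2^{-\beta j}$. The same holds for the starting values, since $g(0)=0$. Bernstein's maximal inequality gives
$$
E\max_{\mathcal G^2}|\tilde\gamma_i-E\tilde\gamma_i|
\le C\sum_{0\le j\le C\log n}\left\{\sqrt{\frac{(j+1)V_n2^{-\beta j}}n}+\frac{j+1}{n^{3/4}}\right\}
\le C\sqrt{V_n/n}.
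$$
Passing from $[0,1]^2$ to $\mathcal G^2$ changes $\Delta$ by at most $4L/n$. By Markov's inequality, for suitable constants $C'$ and $C''$, the test with threshold $C'V_n$ has total error at most $\alpha$ at separation $C''\sqrt{V_n/n}$. ∎

## A.3 Lower bounds

We perturb a few very small coefficients so that the variance changes much more than the distribution does. Let $X=\lceil C_2\Omega\rceil$, with $C_2$ large, and define
$$
e_X(x)=e^{-c_0\min(x,\sqrt{Xx})},\qquad
\|S\|_X^2=\int_0^\infty\Big\{x^\theta\sum_{i=1}^3|\mathsf D^iS|^2+x^2|S|^2\Big\}e_X(x)\frac{dx}x .
$$
The small constant $c_0$ is fixed in Lemma 4 and does not depend on $X$. For any fixed $C$, the inequality $\log y\le2\sqrt y$ shows that for large enough $C_2$,
$$
\int_X^\infty e^{C\Omega}(x/X)^{6M}x^2e_X(x)\frac{dx}x\le1. \tag{A.8}
$$

**Lemma 4.** *For $0\le t\le\varepsilon$, let $b(t)$ be a finite positive sequence with sum at most $1$. Suppose it consists of one entry $1/4$, $X$ entries $1/(4X)$, and further entries $b_r+tw_r$. Let $p_t$ be the density of the sum of independent copies of $z$ with squared coefficients $b(t)$. Put $S_t(x)=\sum_rw_rh((b_r+tw_r)x)$. Then*
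$$
\chi^2(p_\varepsilon\|p_0)\le C\varepsilon^2\sup_t\|S_t\|_X^2 .
$$

*Proof.* The entry $1/4$ and Chebyshev's inequality for the remaining sum give $p_0(v)\ge c(1+|v|)^{-\nu-1}$. Let $f=p_\varepsilon-p_0$. Its Fourier transform is
$$
\hat f(u)=u^2\mathcal F(u^2),\qquad \mathcal F=-\frac12\int_0^\varepsilon\Phi_{b(t)}S_t\,dt .
$$
By Lemma 2(a), $\hat f(0)=\hat f'(0)=0$, $\hat f''$ is bounded and $\hat f'''$ is integrable, and all of these decay rapidly at infinity. Three integrations by parts give
$$
\pi v^3f(v)=\int_0^\infty\sin(uv)\hat f'''(u)\,du.
$$

Pitt's inequality in $\mathbb R^3$ (Beckner 1995) states that
$$
\int|\xi|^{-2a}|\hat F(\xi)|^2d\xi\le C_a\int|x|^{2a}|F(x)|^2dx,\qquad 0\le a<3/2.
$$
Apply it to $F(x)=\hat f'''(|x|)/|x|$ with $2a=5-\nu$. This yields
$$
\int|v|^{\nu+1}f^2dv\le C\int_0^\infty u^{5-\nu}\hat f'''(u)^2du .
$$
Now $u\hat f'''(u)=[2\mathsf D(2\mathsf D+1)(2\mathsf D+2)\mathcal F](u^2)$. Adding Plancherel's identity for $\int f^2$, we get
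$$
\chi^2(p_\varepsilon\|p_0)\le C\int_0^\infty\Big\{x^\theta\sum_{i=1}^3|\mathsf D^i\mathcal F|^2+x^{5/2}|\mathcal F|^2\Big\}\frac{dx}x .
$$
By Lemma 2(a), $|\mathsf D^i\Phi_{b(t)}|\le C(x+x^3)\Phi_{b(t)}$ for $1\le i\le3$. The $X$ equal entries give $\Phi_{b(t)}(x)\le e^{-c\min(x,\sqrt{Xx})}$. Leibniz's rule and Minkowski's inequality finish the proof, with the polynomial factors absorbed by taking $c_0$ small. ∎

Let $\Lambda'$ be the multiset of regular exponents in $\Lambda_M$.

**Lemma 5.** *There are a number $U\geq1$ and a real function*
$$
P(y)=P_0+\sum_{\lambda\in\Lambda'}y^\lambda P_\lambda(\log y),\qquad\deg P_\lambda<d_\lambda,
$$
*with the sum over distinct $\lambda$, such that $\|P(\cdot/X)\|_X\le CU$. The ratio $P_0/U$ is at least $c\sqrt M$, $cM^{\theta(q-1/2)}$ or $e^{cM}$ in Cases I, II or III, respectively.*

*Proof.* Let $J(s)$ be the product of $\lambda/(\lambda+s)$ over the four smallest elements of $\Lambda'$. Let $\Lambda''$ be the rest of $\Lambda'$, and put $H''=H(\Lambda'')$. By Lemma 2(c), $H''\asymp M$ in Cases I and III, and $H''=q\log M+O(1)$ in Case II. Define
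$$
\Pi_*(s)=\prod_{\lambda\in\Lambda''}\frac{\lambda+\theta-s}{\lambda+s},\qquad
Z(s)=\begin{cases}J(s)\Pi_*(s)/s,&\theta>0,\\ J(s)\{1-\Pi_*(s)\}/s^2,&\theta=0.\end{cases}
$$
Let $P(y)$ be the sum of the residues of $y^{-s}Z(s)$. It has the stated form. Moreover, $\mathsf p(\tau)=P(e^{-\tau})$, $\tau\ge0$, has Laplace transform $Z$. Since $Z=O(|s|^{-5})$, the derivative $\mathsf p^{(i)}$ has transform $s^iZ(s)$ for $i\le3$.

Integration over $|s|=2M$ gives $|\mathsf D^iP(y)|\le e^{C\Omega}y^{2M}$ for $y\ge1$ and $i\le3$. By (A.8), the range $x>X$ contributes $O(1)$ to the squared norm. On $x\le X$ we substitute $x=Xe^{-\tau}$.

Suppose $\theta>0$. Then $|\Pi_*|=1$ on $\operatorname{Re}s=\theta/2$, so Plancherel's identity gives $\int|\mathsf p^{(i)}|^2e^{-\theta\tau}d\tau\le C$ for $0\le i\le3$. As $x^2e_X(x)\le Cx^\theta$, we may take $U^2=X^\theta$. Also $P_0=\prod_{\Lambda''}(1+\theta/\lambda)$. This is at least $cM^{q\theta}$ in Case II and at least $e^{cM}$ in Case III.

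Suppose $\theta=0$. Then $P_0=2H''$, and $|1-\Pi_*(s)|\le2\min(1,H''|s|)$ on the imaginary axis. Hence $\int|\mathsf p^{(i)}|^2d\tau\le CH''$ for $1\le i\le3$. For the remaining term put $a=1/\log X$. We have $x^2e_X(x)\le Cx^{2a}=Ce^{2-2a\tau}$, and $|Z(s)|\le2/|s|^2$ on $\operatorname{Re}s=a$. That term is therefore $O(a^{-3})=O(\log^3M)$, and we may take $U^2=H''$. ∎

It remains to realize $P$ by dilates of $h$. Give the point $0$ multiplicity $d_0=1$, and let $N\le C\Omega$ be the size of the multiset $\Lambda^+=\{0\}\cup\Lambda_{2M}$. Let $d$ be the minimum of $1$ and the least gap between distinct points of $\Lambda^+$. Unless $\nu$ is a Liouville number, $d\ge M^{-C}$.

**Lemma 6.** *Suppose $d\ge M^{-C}$. For a large constant $C_1$, put $\kappa=e^{-C_1\Omega/M}$ and $b_r=\kappa e^{-r/M}/X$, $0\le r<N$. There are real $w_r$ with*
$$
\sum_rw_r=P_0,\qquad \sum_r|w_r|\le e^{C\Omega}\kappa^{-M-1},\qquad
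\Big\|\sum_rw_rh(b_r\,\cdot)\Big\|_X\le CU.
$$

*Proof.* If $|s-\lambda|=d/3$ for some $\lambda\in\Lambda^+$, then
$$
\prod_{\lambda'\in\Lambda^+}\frac{|s-\lambda'|}{3M}\ge e^{-C\Omega}. \tag{A.9}
$$
Indeed, the points within distance $2$ of $\lambda$ contribute at least $(d/9M)^{C\Omega/M}$. The others contribute at least $\{\prod_{i\le2M}i/(6M)\}^{C\Omega/M}$. Every factor is at most $1$, so (A.9) also holds for subproducts. Evaluating the residues in Lemma 5 on circles of radius $d/3$ now bounds $P_0$ and all coefficients of the $P_\lambda$ by $e^{C\Omega}$.

Put $W(\zeta)=\sum_{r<N}w_r\zeta^r$ and $m(s)=\kappa^sW(e^{-s/M})$. With $y=x/X$, Taylor's formula gives
$$
\sum_rw_rh_M(b_rx)=m(0)+\sum_{0<\lambda\le2M}y^\lambda\sum_{i<d_\lambda}m^{(i)}(\lambda)\frac{Q_\lambda^{(i)}(\log y)}{i!}. \tag{A.10}
$$
We prescribe the values $m^{(i)}(\lambda)$ so that (A.10) equals $P(y)$. Thus $m(0)=P_0$, and the values are zero for positive $\lambda\notin\Lambda'$. For $\lambda\in\Lambda'$ they solve a triangular system of size $d_\lambda\le C\Omega/M$. Its entries are at most $e^{CM}$ in modulus, and by regularity its diagonal entries are at least $e^{-CM}$ in modulus. All prescribed values are therefore at most $e^{C\Omega}$ in modulus.

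This is a Hermite interpolation problem for $W$. Let $m_\lambda$ be the Taylor polynomial with the prescribed values at $\lambda$. Put
$$
\mathsf w(\zeta)=\prod_{\lambda\in\Lambda^+}(\zeta-e^{-\lambda/M}),\qquad
f_\lambda(e^{-s/M})=\kappa^{-s}m_\lambda(s).
$$
For $|\zeta|=2$, the solution is
$$
W(\zeta)=\mathsf w(\zeta)\sum_{\lambda}\frac1{2\pi i}\oint\frac{f_\lambda(\xi)\,d\xi}{\mathsf w(\xi)(\zeta-\xi)} .
$$
The sum is over distinct $\lambda\in\Lambda^+$, and the contour is the image of $|s-\lambda|=d/3$ under $\xi=e^{-s/M}$. On these contours $|\mathsf w|\ge e^{-C\Omega}$ by (A.9). Also $|f_\lambda|\le e^{C\Omega}\kappa^{-M-1}$, since $f_\lambda=0$ for $\lambda>M$. As $|\mathsf w(\zeta)|\le3^N$, Cauchy's estimates give the bound on $\sum|w_r|$, with $C$ independent of $C_1$.

By (A.3), replacing $h_M$ with $h$ in (A.10) changes the function and its first three $\mathsf D$-derivatives by at most
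$$
e^{C\Omega}\kappa^{M/2-1}(y+y^{3M}).
$$
For large $C_1$ this is at most $y+y^{3M}$. By (A.8), the change has norm $O(1)$. Lemma 5 completes the proof. ∎

**Proof of the lower bounds in Theorem 2, and of Theorem 3(a).** First let $\nu$ not be a Liouville number. Take $b_r,w_r$ from Lemma 6 and put $\varepsilon=c_2/(U\sqrt n)$, where $0<c_2\le1$. Both $\sum|w_r|$ and $1/\min b_r$ are at most $e^{C\Omega}$. We can therefore choose $M$ with $\Omega\asymp\log n$ so that
$$
\varepsilon|w_r|\le b_r/2\ \text{ for all }r,\qquad \varepsilon\sum_rw_r^2/b_r\le1. \tag{A.11}
$$
For large $C_2$ we have $\sum b_r\le1/8$, so each sequence $b(t)$ in Lemma 4 has sum at most $3/4$. Lemma 2(a) and (A.11) give
$$
|\mathsf D^i(S_t-S_0)(x)|\le C\min(1,x^c),\qquad 0\le i\le3 .
$$
Hence $\|S_t\|_X\le CU$, and Lemma 4 gives $\chi^2(p_\varepsilon\|p_0)\le Cc_2^2/n$.

Take zero mean functions and curves constant in time. Under the null hypothesis, all curve values have density $p_0$. Under the alternative, those of group 1 have density $p_\varepsilon$ instead. The two laws of the data are at total variation distance at most $\frac12(e^{Cc_2^2}-1)^{1/2}$, which is below $(1-\alpha)/2$ for small $c_2$. Yet
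$$
\Delta=\varepsilon\sum_rw_r=\frac{c_2P_0}{U\sqrt n}.
$$
Lemma 5 with $\Omega\asymp\log n$ gives the stated rates. The construction uses $1+X+N=O(\log n)$ terms.

If $\nu$ is a Liouville number, keep $M$ fixed. Lemmas 4 and 5 do not use the bound on $d$. The proof of Lemma 6 gives $\sum|w_r|\le C_M\kappa^{-M-1}$, and its other conclusions hold for small enough $\kappa$. Condition (A.11) holds for large $n$. Thus $\liminf\sqrt n\,\delta_n^*\ge c_2e^{cM}$, and $M$ is arbitrary. ∎

## A.4 Proofs of the remaining statements

**Proof of Theorem 3(b).** Each group in the preceding construction has a vector $(\bar a_r)$ of $N_0=O(\log n)$ constant loadings. Append $n$ zeros to it. Let $\Gamma$ be an $(N_0+n)\times(N_0+n)$ standard Gaussian matrix, common to all groups, and let $E_\eta=\operatorname{diag}(\eta I_{N_0},I_n)$ with $\eta>0$. Use the random loadings
$$
a_r(t)=\bar a_r+\epsilon\sum_{m=1}^{N_0+n}(\Gamma E_\eta)_{mr}\cos(2\pi mt).
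$$
They are almost surely linearly independent. The null hypothesis is preserved. Under the alternative, $\iint(\gamma_1-\gamma_2)$ is unchanged, so $\Delta$ does not decrease.

Collect the $n$ coefficient vectors as the columns of $\mathbf Z$. Let $\mathbf Z_1$ be its first $N_0$ rows and $\mathbf Z_2$ its last $n$ rows. The data are equivalent to the former scalar observations together with $\Gamma E_\eta\mathbf Z$. Given $\mathbf Z$, the rows of this matrix are i.i.d.
$$
N(0,\ \eta^2\mathbf Z_1^T\mathbf Z_1+\mathbf Z_2^T\mathbf Z_2).
$$
Since $\mathbf Z_2$ is almost surely invertible, this law converges in total variation, as $\eta\to0$, to one that depends only on $\mathbf Z_2$. The scalar observations are independent of $\mathbf Z_2$.

For small $\eta$, the total variation distance between the two mixtures thus exceeds the former distance by an arbitrarily small amount, whatever $\epsilon>0$ is. Now choose $\epsilon$ so small that Assumption A3 fails with arbitrarily small probability. Conditioning both priors on A3 proves the claim. ∎

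**Proof of Theorem 4.** The lower bound follows from Theorem 2, since $[\nu_1,\nu_2]$ contains an irrational number that is not a Liouville number.

For the upper bound, take a grid of $O(n)$ points with mesh at most $1/n$ in $[\nu_1/2,\nu_2/2]$. For grid points $\mu',\mu''$, let $\Lambda_0$ consist of the exponents up to $M+1$ of both. Take $\vartheta=1$ and $\tau_0=M=\lceil2\sqrt{\log n}\rceil$, so that $H(\Lambda_0)\le CM$. Denote the resulting estimator (2.3) by $\tilde\gamma_i^{\mu',\mu''}$.

Let $\mu_0$ be a grid point nearest to the true $\mu$, and suppose that $\mu'$ or $\mu''$ equals $\mu_0$. Every true exponent $\lambda\le M$ is then within $(M+1)/n$ of a zero of $\Xi$. By (A.4) and Cauchy's estimate, $|\Xi'|\le e^{CM}$ on $[0,\infty)$. The bias in (A.7) is therefore at most $e^{CM}/n+e^{CM-M^2}$. The bounds on variance and clipping in Lemma 3 use only (A.2) and (A.5), so they hold with $V_n=e^{CM}$.

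By Bernstein's inequality and a union bound, with probability tending to one uniformly over the model, all these estimators have error at most $e^{CM}/\sqrt n$ on $\mathcal G^2$. Define, pointwise,
$$
\tilde\gamma_i=\min_{\mu'}\max_{\mu''}\tilde\gamma_i^{\mu',\mu''}.
$$
It lies between $\min_{\mu'}\tilde\gamma_i^{\mu',\mu_0}$ and $\max_{\mu''}\tilde\gamma_i^{\mu_0,\mu''}$, so it satisfies the same error bound. Thresholding as in Section A.2 completes the proof. ∎

**Proof of Theorem 1.** We have
$$
\hat\gamma_i-1=n_i^{-1}\sum_j(z_{ij1}^2-1)+o_P(s_n),
$$
and $P(z^2>y)\sim Cy^{-\nu/2}$. The classical limit theorems for sums with regularly varying tails (Feller 1971, Chapter XVII) show that the $(\hat\gamma_i-1)/s_n$ converge to independent nondegenerate stable variables, which are normal if $\nu=4$. Hence $T_{\max}/(ns_n^2)$ has a continuous limit law that does not depend on $\delta_n$. The first assertion follows from Pólya's theorem.

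For $\nu=4$ we have $P(z^2>y)\sim\frac32y^{-2}$, so $T_{\max}/(\frac32\log n)\to\chi^2_{k-1}$ in distribution. The bootstrap of GZZ forms group second moments from draws with replacement among the pooled residuals $\hat v_{ij}$. Since $P(z^4>y)\sim\frac32y^{-1}$, and centering changes each observation by $O_P(n^{-1/2})$,
$$
\sum\hat v_{ij}^4=\{\tfrac32+o_P(1)\}\,n\log n,\qquad
\max\hat v_{ij}^2=O_P(\sqrt n),\qquad
\sum\hat v_{ij}^2=O_P(n).
$$
Lindeberg's condition therefore holds conditionally, in probability. The bootstrap statistic divided by $\frac32\log n$ also converges to $\chi^2_{k-1}$, which proves the second assertion. ∎
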